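\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Multilevel Iteration for Contractions is Exactly Minimax\\ in Every Non-Superreflexive Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel methods compute a fixed point by iterating approximations of increasing accuracy and cost. Weissmann, Wilson and Zech select the levels by minimizing cost subject to an a priori error bound. We ask whether any other algorithm does better, for contractions with factor $c$ that can be evaluated with uniform error $l^{-\alpha}$ at cost $l$. In every Banach space that is not superreflexive, such as $L^1(0,1)$ or $C[0,1]$, the answer is no: in the worst case, no adaptive randomized algorithm improves on the optimally scheduled iteration, not even by a constant factor. Conversely, every superreflexive space has an equivalent norm in which a power of $1/(1-c)$ can be saved. For infinite dimensional $L^p$ spaces with $1<p<\infty$, $c\ge 3/4$ and small tolerances, we determine the minimax cost up to constants. It has a phase transition at $\alpha=1-1/\min\{p,2\}$.
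\end{abstract}

{\bf keywords} multilevel methods, fixed point iteration, lower bounds, superreflexivity

\section{Introduction}

Many solvers for inverse problems, control and sampling repeat an update that can only be evaluated through a discretization. Accurate evaluations are expensive, and they are of little use while the iterate is far from the solution. This suggests starting with a coarse discretization and refining it along the way.

Weissmann, Wilson and Zech \cite{WWZ} analyze this strategy in an abstract form. To solve
\begin{equation}\label{eq:fp}
x_*=\Psi(x_*),
\end{equation}
they iterate $x_{k+1}=\Psi_{l_k}(x_k)$, where the approximation $\Psi_l$ costs $l$ and the error obeys $e_{k+1}\le ce_k+l_k^{-\alpha}$. With $\kappa:=1/(1-c)$, their levels reach error $\eps$ at a cost of order
\begin{equation}\label{eq:rate}
\kappa\cdot(\kappa/\eps)^{1/\alpha}.
\end{equation}
The second factor is the price of one evaluation that is accurate enough to determine $x_*$ to within $\eps$. The first is an overhead, which is large for badly conditioned problems. The optimality statements in \cite[Theorem 3.10 and Appendix D]{WWZ} compare level choices for this one iteration. They leave open whether the cost can be lowered by extrapolating, by combining levels, or by randomizing. We show that the answer depends on the geometry of the norm in which $\Psi$ contracts.

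Accuracy schedules for given methods are also optimized in \cite{VG,AHH}, and coarse-to-fine value iteration was analyzed earlier in \cite{CT}, in a different information model. The closest recent work is by Paing and Jacot \cite{PJ}; see also \cite{HWCH}. For gradient descent in Euclidean space they reduce the overhead by randomizing the level. Their lower bound covers all algorithms, but it is the price of a single accurate evaluation and so does not detect an overhead. Lower bounds for fixed point problems are known for exact evaluations in Hilbert space \cite{Nem,PR}, and for a class of stochastic iterations in normed spaces \cite{BC}. Banach space geometry is also known to govern the rates of online convex optimization \cite{SST}. We are not aware of an earlier exact minimax result for the model of \cite{WWZ}, or of a link between this model and superreflexivity.

\paragraph{Contributions} We consider the class of all $c$-contractions with approximations satisfying $\|\Psi_l-\Psi\|\le l^{-\alpha}$, and prove three results about the worst-case cost.
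\begin{itemize}
\item In every non-superreflexive Banach space, the minimax cost over all adaptive randomized algorithms \emph{equals} the value of the scheduling problem in \cite{WWZ}. This holds for all $c$, $\alpha$ and all tolerances below the initial error. With any smaller budget, some instance makes the success probability arbitrarily small.
\item This property, required for all equivalent norms, characterizes the non-superreflexive spaces. In a uniformly smooth norm of power type, a randomized iteration saves a power of $\kappa$.
\item In infinite dimensional $L^p$, $1<p<\infty$, we prove a matching lower bound for $\kappa\ge4$ and small tolerances. With $\beta=1-1/\min\{p,2\}$, the optimal overhead has order $1$ if $\alpha<\beta$, order $(\log\kappa)^{1/\alpha}$ if $\alpha=\beta$, and order $\kappa^{1-\beta/\alpha}$ if $\alpha>\beta$.
\end{itemize}

\paragraph{Outline} \S\ref{sec:setting} fixes the cost model and recalls the facts on Banach spaces that we use. \S\ref{sec:exact} contains the exact lower bound, and \S\ref{sec:smooth} treats smooth norms. The longer proofs are in the appendices.

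\paragraph{Notation} All spaces are real, and $[n]:=\{1,\dots,n\}$. For a finite subset $S$ of a Banach space $\cX$ we set $\rad S:=\inf_{x\in\cX}\max_{s\in S}\|s-x\|$. The constants in $\lesssim$ and $\simeq$ may depend on $\alpha$ and on the smoothness parameters of the norm, but not on $c$, $\eps$ or the initial error.

\section{Contractions with approximate evaluations}\label{sec:setting}

\subsection{Cost model}
Fix a Banach space $\cX$ and numbers $c\in(0,1)$, $\alpha>0$ and $e_0>0$.

\begin{assumption}[Instances]\label{ass:inst}
An instance consists of maps $\Psi,\Psi_l:\cX\to\cX$, $l>0$, with the following properties.
\begin{enumerate}
\item {\bf contraction:} $\|\Psi(x)-\Psi(x')\|\le c\|x-x'\|$ for all $x,x'$, and the fixed point satisfies $\|x_*\|\le e_0$.
\item {\bf approximation:} $\|\Psi_l(x)-\Psi(x)\|\le l^{-\alpha}$ for all $x$ and $l$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:1}
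If $\Phi$ is $L$-smooth and $\mu$-strongly convex on a Hilbert space, with $\mu<L$, then $\Psi={\rm Id}-\nabla\Phi/L$ is a contraction with $\kappa=L/\mu$. Other problems come with other norms. The Bellman operator of a discounted control problem contracts in the supremum norm, and a Markov kernel with a Doeblin condition contracts differences of probability measures in total variation.
\end{example}

A deterministic algorithm makes finitely many calls $(x_k,l_k)$, receives $\Psi_{l_k}(x_k)$, and returns a point $\hat x\in\cX$. Each call, the decision to stop and the output may depend arbitrarily on the earlier answers and on $\cX,c,\alpha,e_0,\eps$. A randomized algorithm is a random choice of a deterministic one, such that the events considered below are measurable. It has \emph{budget} $B$ if $\sum_kl_k\le B$ in every run.

\begin{definition}[Minimax cost]
For $\eps\in(0,e_0)$, let $\cost_\cX(\eps)$ be the infimum of the budgets of randomized algorithms that satisfy $\Prob(\|\hat x-x_*\|\le\eps)\ge1/2$ on every instance.
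\end{definition}

After $K$ steps from $x_0=0$, the iteration $x_{k+1}=\Psi_{l_k}(x_k)$ has error at most
\[
\tilde e_K((l_j)_j):=c^Ke_0+\sum_{j=0}^{K-1}c^{K-1-j}l_j^{-\alpha}.
\]
Hence $\cost_\cX(\eps)\le\cost_*(\eps)$, where
\begin{equation}\label{eq:coststar}
\cost_*(\eps):=\inf\Big\{\sum_{j=0}^{K-1}l_j\,:\,K\in\N,\ l_j>0,\ \tilde e_K((l_j)_j)\le\eps\Big\}
\end{equation}
is the benchmark in \cite[Definition 3.9]{WWZ}. For fixed $K$ with $c^Ke_0<\eps$, H\"older's inequality (or \cite[Lemma 3.8]{WWZ}) gives the minimal value
\[
(\eps-c^Ke_0)^{-1/\alpha}\Big(\frac{1-c^{K/(1+\alpha)}}{1-c^{1/(1+\alpha)}}\Big)^{1+1/\alpha}.
\]
Using $c^K<\eps/e_0$ on one side and $K\to\infty$ on the other, we get
\begin{equation}\label{eq:asymp}
\big(1-(\eps/e_0)^{\frac1{1+\alpha}}\big)^{1+\frac1\alpha}
\le \big(1-c^{\frac1{1+\alpha}}\big)^{1+\frac1\alpha}\,\eps^{\frac1\alpha}\cost_*(\eps)\le1 .
\end{equation}
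Since $1-c^{1/(1+\alpha)}\simeq1/\kappa$, the quantity $\cost_*(\eps)$ has the order \eqref{eq:rate} for $\eps\le e_0/2$.

\subsection{Geometry of the norm}\label{sec:facts}
A Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm. Such a space is reflexive. In particular, infinite dimensional $L^1$ and $L^\infty$ spaces, $C[0,1]$ and $BV(0,1)$ are not superreflexive. For $q\in(1,2]$, a norm is \emph{$q$-smooth} if there is a constant $C_{\rm s}$ with
\begin{equation}\label{eq:smooth}
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+C_{\rm s}\|y\|^q\qquad\forall x,y\in\cX.
\end{equation}
We call $x_1,\dots,x_m$ in the unit ball of $\cX$ a \emph{James sequence} if there are $f_1,\dots,f_m$ in the unit ball of $\cX^*$ with $f_j(x_i)=1/2$ for $j\le i$ and $f_j(x_i)=0$ for $j>i$. We use three classical facts.
\begin{itemize}
\item[(F1)] A space that is not superreflexive contains James sequences of every finite length \cite{James}.
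\item[(F2)] Every Banach space has one of the following two properties \cite{Giesy,Pis73}.
\begin{itemize}
\item[(a)] For all $m\in\N$ and $\theta>0$ there are $d_1,\dots,d_m$ in the unit ball with $\|\sum_ia_id_i\|\ge(1-\theta)\sum_i|a_i|$ for all scalars $a_i$.
\item[(b)] The dual has nontrivial type. In particular, there are numbers $\tau_M\to0$ such that $\E\|\frac1M\sum_{i=1}^Mf_i\|\le\tau_M$ for all independent, centered, finitely valued random elements $f_i$ of the unit ball of $\cX^*$.
\end{itemize}
\item[(F3)] Every superreflexive space has an equivalent norm that is $q$-smooth for some $q\in(1,2]$ \cite{Pis75}. For $1<p<\infty$, the norm of $L^p$ is $\min\{p,2\}$-smooth; see \cite{BCL}.
\end{itemize}

\section{Non-superreflexive spaces: An exact lower bound}\label{sec:exact}

\subsection{Hidden paths}
Let $\gamma:[0,\infty)\to\cX$ be a $1$-Lipschitz path with $\gamma(0)=z$ and $\gamma(r)=0$ for $r\ge e_0$. Then
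\begin{equation}\label{eq:idea}
\Psi(x):=\gamma(c\|x-z\|)
\end{equation}
is a $c$-contraction with fixed point $z$, and $\gamma(c\|x-z\|+l^{-\alpha})$ approximates it at level $l$. Suppose that knowing $\gamma$ on $[r,\infty)$ does not allow an algorithm to find a point noticeably closer than $r$ to $z$. Then one more call uncovers the path only down to about $cr+l^{-\alpha}$, which is the recursion behind $\tilde e_K$.

We therefore need a random path whose endpoint cannot be located more precisely than the remaining length. Losing a constant factor here would be fatal, because an algorithm could collect that factor at every call. Moreover, the algorithm may use any point of $\cX$, including points outside the span of the paths. The next result provides such paths. For a word $\omega$, we write $\omega|j$ for its first $j$ letters.

\begin{proposition}[Hidden paths]\label{prop:tree}
Let $\cX$ be a Banach space that is not superreflexive, and let $N\ge2$. There is $M\in\N$ such that for every $n\in\N$ there are vectors $d_t$ in the unit ball, indexed by the words $t$ over $[n]$ of lengths $1,\dots,N$, with the following property. If $0\le k<N$, and if $\omega^1,\dots,\omega^M\in[n]^N$ share their first $k$ letters and have pairwise distinct letters in position $k+1$, then
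\begin{equation}\label{eq:tree}
\rad\Big\{\sum_{j=k+1}^Nd_{\omega^i|j}\,:\,i\in[M]\Big\}>N-k-1 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

Branching families of geodesics are a known way to detect the failure of geometric properties of Banach spaces, up to bi-Lipschitz distortion \cite{Ost}. To obtain the almost isometric statement \eqref{eq:tree}, we combine a Ramsey and averaging argument in the spirit of Brunel and Sucheston \cite{BS} with a dimension-free colorful Helly theorem.

\subsection{Error and cost of arbitrary algorithms}
For a run with levels $l_0,\dots,l_{K-1}$, set
\begin{equation}\label{eq:r}
r_0:=e_0,\qquad r_{k+1}:=\min\{r_k,\ cr_k+l_k^{-\alpha}\}.
\end{equation}
Thus $r_K$ is the bound $\tilde e$ for the same levels, after removing the steps that do not decrease it. In the next theorem, $K$ and the levels may be random and adaptive.

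\begin{theorem}[Error lower bound]\label{thm:error}
Let $\cX$ be a Banach space that is not superreflexive. For every randomized algorithm with a finite budget and every $\eta>0$, there is an instance on which
\[
\Prob\big(\|\hat x-x_*\|\ge r_K-\eta\big)\ge1-\eta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:error}.
\end{proof}

\begin{theorem}[Exact minimax cost]\label{thm:exact}
Let $\cX$ be a Banach space that is not superreflexive. For all $c\in(0,1)$, $\alpha>0$ and $0<\eps<e_0$,
\[
\cost_\cX(\eps)=\cost_*(\eps).
\]
If an algorithm has budget $B<\cost_*(\eps)$, the infimum over all instances of $\Prob(\|\hat x-x_*\|\le\eps)$ is zero. Among algorithms that use only one level in each run, the minimax cost equals the infimum \eqref{eq:coststar} restricted to constant sequences.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

By \eqref{eq:asymp}, in all these spaces
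\[
\lim_{\eps\to0}\eps^{1/\alpha}\cost_\cX(\eps)=\big(1-c^{1/(1+\alpha)}\big)^{-(1+1/\alpha)} .
\]
The levels of \cite[Lemma 3.8]{WWZ} reserve half of the tolerance for the term $c^Ke_0$, and their cost is asymptotically larger by the factor $2^{1/\alpha}$. This factor is all that any algorithm can gain. For fixed $c$, the single-level infimum has order $\eps^{-1/\alpha}\log(\eps^{-1})$ by \cite[Theorem 3.7]{WWZ}. The logarithmic advantage of multilevel iteration therefore holds against every single-level algorithm.

\begin{remark}
Measuring the cost in expectation does not help. Suppose that an algorithm succeeds with probability at least $s$ on every instance, and stop it before its cost exceeds $B<\cost_*(\eps)$. By Theorem \ref{thm:exact}, for each $\eta>0$ there is an instance on which it is stopped with probability at least $s-\eta$. Its worst-case expected cost is thus at least $s\cost_*(\eps)$. Running the multilevel iteration with probability $s$ shows that this is sharp.
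\end{remark}

The examples in \cite{WWZ} approximate one underlying problem, as in Assumption \ref{ass:inst}. The abstract hypothesis \cite[Assumption 3.2]{WWZ} is weaker, since it only asks for the error recursion. Under that hypothesis alone, no improvement is possible in Hilbert space either.

\begin{proposition}[Error recursion only]\label{prop:hilbert}
Let $\cX$ be an infinite dimensional Hilbert space. Replace Assumption \ref{ass:inst} by the requirement that there is $x_*$ with $\|x_*\|\le e_0$ and $\|\Psi_l(x)-x_*\|\le c\|x-x_*\|+l^{-\alpha}$ for all $x$ and $l$. Then the conclusions of Theorems \ref{thm:error} and \ref{thm:exact} hold.
\end{proposition}
\begin{proof}
See Appendix \ref{app:hilbert}.
\end{proof}

\section{Smooth norms: A randomized multilevel iteration}\label{sec:smooth}
We return to Assumption \ref{ass:inst}. Throughout this section $\kappa\ge4$. For $q\in(1,2]$, set
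\begin{equation}\label{eq:W}
\beta:=1-\frac1q,\qquad J:=\lfloor\log_2\kappa\rfloor-1,\qquad
W_q(\kappa):=\begin{cases}1&\alpha<\beta,\\ (\log\kappa)^{1/\alpha}&\alpha=\beta,\\ \kappa^{1-\beta/\alpha}&\alpha>\beta.\end{cases}
\end{equation}

\subsection{Upper bound}
In a smooth norm, centered noise has no first order effect on the expected error. Fine levels can then be used as rare random corrections. For a working tolerance $t>0$ and $j=0,\dots,J$, define levels $l_j$ by
\[
l_j^{-\alpha}:=w_j2^{j\beta}\,\frac t\kappa,\qquad
w_j:=\begin{cases}2^{-j(\beta-\alpha)/2}&\alpha<\beta,\\ (J+1)^{-1/q}&\alpha=\beta,\\ 2^{-(J-j)(\alpha-\beta)/2}&\alpha>\beta.\end{cases}
\]
With independent Bernoulli variables $\chi_j$ of mean $\pi_j:=2^{j-J}$, let
\begin{equation}\label{eq:estimator}
\hat\Psi_t(x):=\Psi_{l_J}(x)+\sum_{j=0}^{J-1}\frac{\chi_j}{\pi_j}\big(\Psi_{l_j}(x)-\Psi_{l_{j+1}}(x)\big),
\end{equation}
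where a difference is evaluated only if $\chi_j=1$. We iterate $x_{k+1}=\hat\Psi_{t_k}(x_k)$ from $x_0=0$, with fresh randomness in each step and geometrically decreasing $t_k$.

\begin{theorem}[Cost in smooth norms]\label{thm:upper}
If the norm of $\cX$ is $q$-smooth and $\kappa\ge4$, then for all $\eps\in(0,e_0)$
\[
\cost_\cX(\eps)\lesssim W_q(\kappa)\,(\kappa/\eps)^{1/\alpha}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Randomized telescoping sums such as \eqref{eq:estimator} are well known \cite{RG,HWCH}. For $q=2$ and gradient steps, the three regimes of $W_2$ appear in \cite[Theorem 4]{PJ}, with an additional logarithm of the tolerance. Theorem \ref{thm:upper} extends that argument to $q$-smooth norms and combines it with a geometric schedule as in \cite{WWZ}. It supplies the converse to Theorem \ref{thm:exact}.

\begin{corollary}[Characterization of superreflexivity]\label{cor:char}
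Fix $\alpha>0$ and $e_0>0$. For a Banach space $\cX$, the following are equivalent.
\begin{enumerate}
\item $\cX$ is not superreflexive.
\item For every equivalent norm, $\cost_\cX(\eps)=\cost_*(\eps)$ for all $c\in(0,1)$ and $\eps\in(0,e_0)$.
\item For every equivalent norm, $\cost_\cX(\eps)/\cost_*(\eps)$ is bounded away from zero over these $c$ and $\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Superreflexivity is unchanged by renorming, so Theorem \ref{thm:exact} shows that 1 implies 2. Clearly 2 implies 3. If $\cX$ is superreflexive, take the norm from (F3) and $\eps=e_0/2$. By Theorem \ref{thm:upper} and \eqref{eq:asymp}, the ratio is $\lesssim W_q(\kappa)/\kappa$, which tends to zero as $c\to1$.
\end{proof}

\subsection{Lower bound in $L^p$}

\begin{theorem}[Minimax cost in $L^p$]\label{thm:Lp}
Let $\cX$ be an infinite dimensional $L^p$ space with $1<p<\infty$, and let $q=\min\{p,2\}$. There is a constant $C_p$ such that for $\kappa\ge4$ and $\eps\le e_0/C_p$
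\[
\cost_\cX(\eps)\simeq W_q(\kappa)\,(\kappa/\eps)^{1/\alpha}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:Lp}.
\end{proof}

\begin{example}[Continuation of Example \ref{ex:1}]
Take $\alpha=1$, the rate of the finite element example in \cite{WWZ}. For $\kappa\ge4$ and small $\eps$, the minimax cost for contractions of $L^p(0,1)$ has the following order.
\[
\begin{array}{c|cccc}
 &p=1&1<p<2&2\le p<\infty&p=\infty\\\hline
\cost_\cX(\eps)&\kappa^2/\eps&\kappa^{1+1/p}/\eps&\kappa^{3/2}/\eps&\kappa^2/\eps
\end{array}
\]
These are worst cases over all contractions. Subclasses can be cheaper. For instance, gradient steps admit acceleration \cite{PJ}.
\end{example}

\section{Conclusion}
For contractions with uniformly accurate approximations, the scheduling problem of \cite{WWZ} gives the exact minimax cost in every non-superreflexive space. In $q$-smooth norms its dependence on the contraction factor can be improved, and in infinite dimensional $L^p$ we have found the order of the best improvement.

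Our hard instances use discontinuous approximations $\Psi_l$, and their dimension grows quickly with the parameters. We make no claim for a fixed finite dimension, or for hierarchies in which every $\Psi_l$ must itself be a contraction. We also do not know whether the order \eqref{eq:rate} can be improved in \emph{every} norm of a superreflexive space, including the non-smooth ones.

\appendix

\section{Proofs of Section \ref{sec:exact}}

\subsection{Proof of Proposition \ref{prop:tree}}\label{app:tree}
We first need a colorful Helly theorem for balls. Dimension-free results of this kind originate in \cite{ABMT}; see \cite{Iv} for Banach spaces. The proof below is a sampling argument in the manner of Maurey.

\begin{lemma}\label{lem:helly}
Let $\cX$ satisfy (F2)(b), and let $S_1,\dots,S_M$ be nonempty finite sets of vectors of norm at most $2$. Then
\[
\min_{i}\rad S_i\le\max_{s_1\in S_1,\dots,s_M\in S_M}\rad\{s_1,\dots,s_M\}+4\tau_M .
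\]
\end{lemma}
\begin{proof}
We may assume that $\rad S_i>0$ for all $i$. The number $\rad S_i$ is the distance in $\ell^\infty(S_i;\cX)$ from $(s)_{s\in S_i}$ to the subspace of constant families. By Hahn--Banach, there are $g_s\in\cX^*$, $s\in S_i$, with
\[
\sum_s\|g_s\|=1,\qquad\sum_sg_s=0,\qquad\sum_sg_s(s)=\rad S_i .
\]
Let $(s_i,f_i)$ equal $(s,g_s/\|g_s\|)$ with probability $\|g_s\|$, independently for different $i$. Then $\E f_i=0$ and $\E f_i(s_i)=\rad S_i$.

In the definition of $\rad\{s_1,\dots,s_M\}$ it suffices to consider centers with $\|x\|\le4$, since any other center is worse than $0$. For such $x$,
\[
\max_i\|s_i-x\|\ge\frac1M\sum_if_i(s_i-x)\ge\frac1M\sum_if_i(s_i)-4\Big\|\frac1M\sum_if_i\Big\| .
\]
Take the infimum over $x$ and then the expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
If (F2)(a) holds, use it to choose all the $d_t$, with $\theta=1/(2N)$. Two of the sums in \eqref{eq:tree} involve disjoint sets of words, so their distance is at least $2(1-\theta)(N-k)>2(N-k-1)$. Thus $M=2$ works.

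Now assume (F2)(b). Set $\theta:=1/(12N)$ and fix $M\ge2$ with $4\tau_M\le\theta$.

\emph{Step 1: an extremal radius.} For a set $A$ of indices, let $\bar x_A$ be the mean of the $x_a$, $a\in A$. We write $A<A'$ if $\max A<\min A'$. If $(x_i)$ is a James sequence and $A_1<A_2<\cdots$, then $(\bar x_{A_i})_i$ is a James sequence with functionals $f_{\min A_i}$. This includes subsequences.

For a James sequence $x$ of length $m\ge2M$, let
\[
R(x):=\max_{a_1<b_1<\dots<a_M<b_M}\rad\{x_{a_i}-x_{b_i}\,:\,i\in[M]\}.
\]
The functional $f_{b_1}$ takes the value $-1/2$ on $x_{a_1}-x_{b_1}$ and $0$ on $x_{a_2}-x_{b_2}$. Hence $1/4\le R(x)\le2$. Let $R_m$ be the infimum of $R(x)$ over the James sequences of length $m$, which exist by (F1). The numbers $R_m$ are nondecreasing, with a limit $R\in[1/4,2]$. Fix $m_0$ with $R_{m_0}>R-\theta$.

\emph{Step 2: stabilization.} We claim that there are arbitrarily long James sequences such that
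\begin{itemize}
\item[(i)] $R(x)<R+\theta$;
\item[(ii)] $\rad\{\bar x_{A_i}-\bar x_{B_i}:i\in[M]\}>R-\theta$ whenever $u\in[N]$ and $A_1<B_1<\dots<A_M<B_M$ are index sets of size $u$.
\end{itemize}
Sequences with (i) exist in every length because $R_m\le R$, and (i) passes to subsequences. A set of $2Mu$ indices splits in exactly one way into blocks as in (ii). Call it good if the inequality in (ii) holds. Every set of $um_0$ indices contains a good set of size $2Mu$. Indeed, the means over its consecutive blocks of size $u$ form a James sequence $y$ of length $m_0$, and $R(y)\ge R_{m_0}>R-\theta$.

Start from a sufficiently long sequence with (i), and apply the finite Ramsey theorem once for each $u\in[N]$. This gives a subsequence of any prescribed length at least $Nm_0$ in which, for each $u$, either all sets of size $2Mu$ are good or none is. We have just excluded the second alternative, so the claim follows.

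\emph{Step 3: a common center.} Split a sequence with (i) and (ii) into $M$ consecutive windows, each as long as we wish. Let $S_i$ be the set of all $x_a-x_b$ with $a<b$ in window $i$. By (i) and Lemma \ref{lem:helly}, some $S_i$ has radius less than $R+2\theta$. So there is $v\in\cX$ with
\[
\|x_a-x_b-v\|\le R+2\theta\qquad\text{for all $a<b$ in this window.}
\]

\emph{Step 4: the vectors.} In this window, choose indices $a_t<b_t$ for all words $t$ of length at most $N$, such that the intervals $[a_{ti},b_{ti}]$, $i\in[n]$, are pairwise disjoint and lie in $(a_t,b_t)$. This is possible if the window is long enough. Set
\[
d_t:=\frac{x_{a_t}-x_{b_t}-v}{R+2\theta},
\]
so that $\|d_t\|\le1$. Let $\omega\in[n]^N$ and $u:=N-k$. The sets $A=\{a_{\omega|j}:j>k\}$ and $B=\{b_{\omega|j}:j>k\}$ have size $u$, satisfy $A<B$, and lie in the interval of $\omega|(k+1)$. Moreover,
\[
\sum_{j=k+1}^Nd_{\omega|j}=\frac u{R+2\theta}(\bar x_A-\bar x_B-v).
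\]
For $\omega^1,\dots,\omega^M$ as in the proposition, these intervals are disjoint. Radii are invariant under translation, so by (ii) the radius in \eqref{eq:tree} exceeds
\[
u\,\frac{R-\theta}{R+2\theta}\ge u(1-12\theta)\ge u-1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}\label{app:error}
\begin{proof}
Let $B$ be the budget and $K_0:=\lfloor Be_0^{1/\alpha}\rfloor$. Choose $N\ge2$ so that $h:=e_0/N$ satisfies $h\le B^{-\alpha}$ and $(2K_0+1)h\le\eta$. Take $M$ from Proposition \ref{prop:tree}, then $n$ with $(N+2)^{K_0}M/n\le\eta$, and then the vectors $d_t$.

\emph{The instances.} For $\omega\in[n]^N$, set
\[
\gamma(e_0-kh):=h\sum_{j=1}^kd_{\omega|j},\qquad k=0,\dots,N.
\]
Interpolate linearly, and let $\gamma(r):=0$ for $r\ge e_0$. The path $\gamma$ is $1$-Lipschitz, and $z:=\gamma(0)$ has norm at most $e_0$. Define $\Psi$ by \eqref{eq:idea}.

The exact value of $\|x-z\|$ could disclose $\omega$, so we round it. For $l\le B$, let
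\begin{equation}\label{eq:oracle}
\Psi_l(x):=\gamma(\rho(x,l)),\qquad
\rho(x,l):=\min\Big\{e_0,\ h\Big\lfloor\frac{c\|x-z\|+l^{-\alpha}}h\Big\rfloor\Big\},
\end{equation}
and let $\Psi_l:=\Psi$ for $l>B$. Since $h\le l^{-\alpha}$ for $l\le B$, the second entry of the minimum lies between $c\|x-z\|$ and $c\|x-z\|+l^{-\alpha}$. Hence Assumption \ref{ass:inst} holds with $x_*=z$.

A call with $l^{-\alpha}\ge e_0$ returns $0$ for every $\omega$ and does not change \eqref{eq:r}. We let the algorithm simulate such calls. At most $K_0$ calls remain.

\emph{No point is chosen close to $z$.} Fix the randomness of the algorithm and draw $\omega$ uniformly. Fix also a sequence $\rho_0,\dots,\rho_{k-1}\in\{0,h,\dots,Nh\}$ with $0\le k\le K_0$, and let
\[
\hat r_k:=\min\{e_0,\rho_0,\dots,\rho_{k-1}\}.
\]
Feed the algorithm the answers $\gamma(\rho_0),\dots,\gamma(\rho_{k-1})$, and let $x$ be its next query point or its output, if there is one. Both $x$ and $\gamma(\hat r_k)$ depend only on the first $k':=N-\hat r_k/h$ letters of $\omega$, and
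\[
z=\gamma(\hat r_k)+h\sum_{j>k'}d_{\omega|j}.
\]
Condition on these letters. If $k'<N$, then by \eqref{eq:tree} fewer than $M$ values of the next letter have a continuation with $\|x-z\|\le\hat r_k-h$. If $k'=N$, this inequality is impossible. In both cases it has probability at most $M/n$.

There are at most $(N+2)^{K_0}$ sequences. With probability at least $1-\eta$, we therefore have $\|x-z\|>\hat r_k-h$ for all of them. This includes the sequences $\rho_j=\rho(x_j,l_j)$ of the actual run.

\emph{The recursion.} On this event, \eqref{eq:oracle} gives
\[
\hat r_{k+1}\ge\min\{\hat r_k,\ c\hat r_k+l_k^{-\alpha}-2h\}.
\]
By induction $\hat r_k\ge r_k-2kh$, and so $\|\hat x-z\|\ge r_K-(2K_0+1)h\ge r_K-\eta$. Averaging over the randomness of the algorithm shows that some fixed $\omega$ has the asserted property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{proof}
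The upper bound was noted in \S\ref{sec:setting}. Let $B<\cost_*(\eps)$. Consider all finite sequences with $l_j\ge e_0^{-1/\alpha}$ and $\sum_jl_j\le B$, including the empty one. Their length is bounded, and those of a given length form a compact set. On each of these sets, $\tilde e$ is continuous and larger than $\eps$. Hence $\tilde e\ge\eps'$ on all of them, for some $\eps'>\eps$.

In a run with budget $B$, the levels at which \eqref{eq:r} strictly decreases form such a sequence, and $r_K$ is its value of $\tilde e$. Thus $r_K\ge\eps'$. For every $\eta\in(0,\eps'-\eps)$, Theorem \ref{thm:error} gives an instance with success probability at most $\eta$. For single-level algorithms, apply the same argument to constant sequences.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hilbert}}\label{app:hilbert}
\begin{proof}
The bound $\tilde e_K$ uses only the error recursion, so the upper bounds remain valid. For the lower bounds, take pairwise orthogonal vectors $d_t$ with $\|d_t\|^2=2(N-j)+1$ for words of length $j$. The sums in \eqref{eq:tree} are then orthogonal and have norm $N-k$. Their mean squared distance from any point is at least $(1-1/M)(N-k)^2$, so \eqref{eq:tree} holds with $M=N$.

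Define $\gamma$ as in Appendix \ref{app:error}, and use \eqref{eq:oracle} for all $l$. At the grid points we have $\|\gamma(\rho)-z\|=\rho$. Hence $\|z\|=e_0$ and $\|\Psi_l(x)-z\|\le c\|x-z\|+l^{-\alpha}$. The bound $\|d_t\|\le1$ was used only to verify Assumption \ref{ass:inst}, so the rest of Appendices \ref{app:error} and \ref{app:exact} applies unchanged.
\end{proof}

\section{Proofs of Section \ref{sec:smooth}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $f$ be a subgradient of $\|\cdot\|^q$ at $x$. Inserting $\|x-y\|^q\ge\|x\|^q-f(y)$ into \eqref{eq:smooth} gives $\|x+y\|^q\le\|x\|^q+f(y)+C_{\rm s}\|y\|^q$. For centered, finitely valued $Z$, it follows that
\begin{equation}\label{eq:noise}
\E\|x+Z\|^q\le\|x\|^q+C_{\rm s}\E\|Z\|^q .
\end{equation}
The estimator \eqref{eq:estimator} is $\Psi_{l_0}(x)$ plus $J$ independent centered terms, and $\E|\chi_j/\pi_j-1|^q\le2\pi_j^{1-q}$. Also $l_0^{-\alpha}\le(1-c)t$. Applying \eqref{eq:noise} to one term at a time yields
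\[
\E\|\hat\Psi_t(x)-x_*\|^q\le\big(c\|x-x_*\|+(1-c)t\big)^q+2C_{\rm s}\sum_{j<J}\pi_j^{1-q}(l_j^{-\alpha}+l_{j+1}^{-\alpha})^q .
\]
Because $q\beta=q-1$ and $2^J\le\kappa$, we have $\pi_j^{1-q}l_j^{-\alpha q}\le w_j^qt^q/\kappa$. Moreover $\pi_{j+1}=2\pi_j$ and $\sum_jw_j^q\lesssim1$. By convexity of the $q$th power,
\begin{equation}\label{eq:step}
\E\|\hat\Psi_t(x)-x_*\|^q\le c\|x-x_*\|^q+C(1-c)t^q,
\end{equation}
where $C$ depends only on $\alpha$, $q$ and $C_{\rm s}$. The expected cost of one step is at most
\begin{equation}\label{eq:stepcost}
2\sum_{j=0}^J\pi_jl_j=2^{1-J}(\kappa/t)^{1/\alpha}\sum_{j=0}^J2^{j(1-\beta/\alpha)}w_j^{-1/\alpha}\lesssim\frac{W_q(\kappa)}\kappa(\kappa/t)^{1/\alpha}.
\end{equation}
Here the last sum is geometric if $\alpha\ne\beta$. If $\alpha=\beta$, it equals $(J+1)^{1+1/(q\alpha)}=(J+1)^{1/\alpha}$.

Choose $K$ with $c^Ke_0^q\le\eps^q/8$, and let $t_k:=(16C)^{-1/q}\eps\,c^{-(K-1-k)/(2q)}$. By \eqref{eq:step},
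\[
\E\|x_K-x_*\|^q\le\frac{\eps^q}8+\frac{\eps^q}{16}\,\frac{1-c}{1-\sqrt c}\le\frac{\eps^q}4 .
\]
Since $\sum_{i\ge0}c^{i/(2q\alpha)}\lesssim\kappa$, \eqref{eq:stepcost} bounds the total expected cost by a constant times $W_q(\kappa)(\kappa/\eps)^{1/\alpha}$. Stop the method before its cost exceeds four times this bound. By two applications of Markov's inequality, it still succeeds with probability at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Lp}}\label{app:Lp}
The upper bound follows from (F3) and Theorem \ref{thm:upper}. For the lower bound we use chains in which each call uncovers at most one new variable, a classical device \cite{NY,Nem}. Here the chains are shifts of independent random variables. They run at different speeds and can therefore be hidden at different levels. We write $\clip_H$ for pointwise truncation to $[-H,H]$.

\begin{proof}[Proof of the lower bound]
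Suppose that an algorithm with budget $B$ succeeds with probability at least $1/2$ on every instance. For each $D$, the space $\cX$ contains an isometric copy of $Y:=L^p([D])$, with the uniform probability on $[D]$, which is the range of a projection of norm one. Instances on $Y$ extend to $\cX$ by composition with this projection. Projecting the query points and the output then gives an algorithm on $Y$ with the same budget and guarantee. We choose $D$ in Step 5.

\emph{Step 1: the variables.} Let $\cJ$ be $\{1\}$, $[J]$ or $\{J\}$, according as $\alpha<\beta$, $\alpha=\beta$ or $\alpha>\beta$. Set
\[
m:=|\cJ|,\qquad I:=\{(j,i):j\in\cJ,\ i\in[2^j]\},\qquad\sigma:=128\,{\rm e}^4\eps,
\]
\[
(\mu_j,a_j):=\begin{cases}\big((m2^j)^{-1},\ \sigma\big)&p<2,\\ \big(1/2,\ \sigma(m2^j)^{-1/2}\big)&p\ge2.\end{cases}
\]
Let $\nu$ be the product measure on $\{0,1\}^I$ under which $s_{j,i}$ has mean $\mu_j$. The functions $\zeta_{j,i}(s):=a_j(s_{j,i}-\mu_j)$ are independent and centered, and they satisfy
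\begin{equation}\label{eq:zeta}
|\zeta_{j,i}|\le\sigma,\qquad\frac{\sigma^2}{4m2^j}\le\|\zeta_{j,i}\|_2^2\le\frac{\sigma^2}{m2^j},\qquad\|\zeta_{j,i}\|_p\le2\sigma(m2^j)^{-1/q}.
\end{equation}

\emph{Step 2: a contraction of $L^p(\nu)$.} For $\iota\in I$, every function can be written as $y=E_\iota y+\zeta_\iota\partial_\iota y$, where $E_\iota$ integrates out $s_\iota$ and $\partial_\iota y$ does not depend on $s_\iota$. Let
\[
P_\iota y:=E_\iota y+\zeta_\iota\clip_1(\partial_\iota y).
\]
When the other variables are fixed, $P_\iota y-P_\iota y'$ is a convex combination of $y-y'$ and $E_\iota(y-y')$. Hence $P_\iota$ is nonexpansive in $L^p(\nu)$ and in the supremum norm. For $\iota'\ne\iota$, the map $P_{\iota'}$ acts in the same way on the slices $s_\iota=0$ and $s_\iota=1$, so it does not increase $\|\partial_\iota y\|_\infty$. Let $P$ be the composition of all $P_\iota$ in a fixed order. Then $P$ is nonexpansive, $|\partial_\iota Py|\le1$ for all $\iota$, and $Py$ depends only on variables on which $y$ depends.

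Let $T_j$ integrate out $s_{j,2^j}$ and then replace $s_{j,i}$ by $s_{j,i+1}$ for all $i<2^j$. This operator has norm one. The weights $b_j:=2^j/\kappa$, $j\in\cJ$, have sum at most one, so
\[
G(y):=c\Big(\Big(1-\sum_{j\in\cJ}b_j\Big)y+\sum_{j\in\cJ}b_j\,(T_jPy+\zeta_{j,1})\Big)
\]
is a $c$-contraction of $L^p(\nu)$. Its fixed point is
\[
y_*=\sum_{(j,i)\in I}\lambda_j^i\zeta_{j,i},\qquad\lambda_j:=\Big(1+\frac1{c2^j}\Big)^{-1},
\]
because $Py_*=y_*$ and $c((1-b_j)\lambda_j+b_j)=\lambda_j$. All coefficients $\lambda_j^i$ lie in $[{\rm e}^{-2},1]$. By \eqref{eq:zeta} we have $\|y_*\|_2\le\sigma$. Together with Khintchine's inequality for $p>2$, this gives $\|y_*\|_p\le C_p\eps\le e_0$ for a suitable $C_p$.

\emph{Step 3: hiding the variables.} Let $D$ be such that all $D\nu(s)$ are integers. Draw $\xi:[D]\to\{0,1\}^I$ uniformly among the maps with $|\xi^{-1}(s)|=D\nu(s)$ for all $s$. Then $Uy:=y\circ\xi$ is an isometry from $L^p(\nu)$ into $Y$.

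Set $H:=\|y_*\|_\infty$. For $x\in Y$, let $(Qx)(s)$ be the mean of $\clip_Hx$ over $\xi^{-1}(s)$. The map $Q$ is nonexpansive, and $QUy_*=y_*$. Thus $\Psi:=UGQ$ is a $c$-contraction with fixed point $x_*=Uy_*$. Moreover $\|\Psi(x)\|\le\|y_*\|_p+\|Qx-y_*\|_p\le3H$ for all $x$.

\emph{Step 4: the approximations.} For $j\in\cJ$, define $\delta_j$ and $\Lambda_j$ by
\[
\delta_j:=2\sigma\kappa^{-1}m^{-1/q}2^{j\beta},\qquad\Lambda_j^{-\alpha}:=\frac{2\delta_j}{1-2^{-\beta}}.
\]
By \eqref{eq:zeta} and a geometric sum,
\begin{equation}\label{eq:hide}
b_j\|\zeta_{j,i}\|_p\le\delta_j,\qquad\sum_{j:\,l\le\Lambda_j}\delta_j\le\tfrac12l^{-\alpha}\qquad\forall l>0.
\end{equation}
Fix $h\in(0,\eps]$ with $(|I|+1)h\le B^{-\alpha}/2$. If $l^{-\alpha}\ge3H$, let $\Psi_l:=0$. Otherwise, if $l>B$, let $\Psi_l:=\Psi$. For the remaining levels, define $\Psi_l(x)$ as follows.
\begin{itemize}
\item Let $k_j$ be the largest $i$ such that flipping $s_{j,i}$ changes $Qx$ by more than $h$ at some point. Set $k_j:=0$ if there is none.
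\item Obtain $\bar y$ from $Qx$ by setting all $s_{j,i}$ with $i>k_j$ to zero and rounding the values toward zero to multiples of $h$.
\item Obtain $g$ from $G(\bar y)$ by integrating out $s_{j,k_j+1}$ for each $j$ with $l\le\Lambda_j$ and $k_j<2^j$. Set $\Psi_l(x):=Ug$.
\end{itemize}
We have $\|\bar y-Qx\|_\infty\le(|I|+1)h\le l^{-\alpha}/2$. The function $G(\bar y)$ depends on $s_{j,k_j+1}$ only through $cb_jT_jP\bar y$ if $k_j\ge1$, and only through $cb_j\zeta_{j,1}$ if $k_j=0$. In both cases $|\partial_{j,k_j+1}G(\bar y)|\le b_j$. By \eqref{eq:hide}, it follows that $\|g-G(\bar y)\|_p\le l^{-\alpha}/2$. Hence Assumption \ref{ass:inst} holds.

The function $g$ depends only on the variables $s_{j,i}$ with $i\le k_j+1$, and in the chains with $l\le\Lambda_j$ only on those with $i\le k_j$. It belongs to a finite set $\mathcal G$ that does not depend on $D$ or $\xi$. Calls with $l^{-\alpha}\ge3H$ can be simulated, and at most $K_0:=\lfloor B(3H)^{1/\alpha}\rfloor$ calls remain.

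\emph{Step 5: one variable per chain and call.} Fix the randomness of the algorithm and a sequence of at most $K_0$ functions $g\in\mathcal G$. Let $\hat k_j$ be the largest $i$ such that one of them depends on $s_{j,i}$, or $0$ if there is none. Call the variables with $i\le\hat k_j$ \emph{revealed}. Feed the algorithm the answers $Ug$, and let $x$ be its next query point or its output, if there is one. Then $x$ is determined by the revealed coordinates of $\xi$.

Condition on these coordinates. The set $\xi^{-1}(s)$ is a uniformly random subset, of size $D\nu(s)$, of the points of $[D]$ whose revealed coordinates agree with those of $s$. So the conditional mean of $(Qx)(s)$ depends only on the revealed part of $s$, and the conditional variance is at most $H^2/(D\nu(s))$.

The numbers of sequences and of points $s$ do not depend on $D$. By Chebyshev's inequality and a union bound, we can choose $D$, independently of the algorithm, so that the following event has probability at least $3/4$: for every sequence, $Qx$ is uniformly within $h/2$ of a function of the revealed variables. On this event, $k_j\le\hat k_j$ at every call of the actual run. A call therefore increases $\hat k_j$ by at most one, and only if its level exceeds $\Lambda_j$.

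\emph{Step 6: the cost.} The algorithm succeeds with probability at least $1/2$, so there is a successful run on the event of Step 5. Let $\hat k_j$ be the final values in this run, and let
\[
w:=\sum_{j\in\cJ}\sum_{i>\hat k_j}\lambda_j^i\zeta_{j,i}.
\]
If $y$ is a function of the revealed variables, then $w$ is $y_*-y$ minus its conditional expectation given those variables. Hence $\|w\|_p\le2\|y_*-y\|_p$, and
\begin{equation}\label{eq:w}
\eps\ge\|\hat x-x_*\|\ge\|Q\hat x-y_*\|_p\ge\tfrac12\|w\|_1-\tfrac12h .
\end{equation}
Suppose that $\hat k_j\le2^{j-1}$ for at least $m/2$ indices $j$. By \eqref{eq:zeta},
\[
\frac{\sigma^2}{16{\rm e}^4}\le\|w\|_2^2\le\sigma^2,\qquad\|w\|_4^4\le3\|w\|_2^4+\sigma^2\|w\|_2^2\le4\sigma^2\|w\|_2^2 .
\]
H\"older's inequality then gives $\|w\|_1\ge\|w\|_2^3/\|w\|_4^2\ge\|w\|_2^2/(2\sigma)\ge4\eps$, which contradicts \eqref{eq:w}. So $\hat k_j>2^{j-1}$ for more than $m/2$ indices.

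The thresholds $\Lambda_j$ decrease geometrically, so $\sum_{j:\Lambda_j<l}\Lambda_j\lesssim l$ for every $l$. Summing over the calls of the run, we obtain
\[
B\gtrsim\sum_{j\in\cJ}\hat k_j\Lambda_j\gtrsim m\min_{j\in\cJ}2^j\Lambda_j\simeq(\kappa/\eps)^{1/\alpha}\,m^{1+\frac1{q\alpha}}\min_{j\in\cJ}2^{j(1-\beta/\alpha)}.
\]
For each of the three choices of $\cJ$, the right-hand side has order $W_q(\kappa)(\kappa/\eps)^{1/\alpha}$.
\end{proof}

\end{document}
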